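# A short convergence proof for the contraction-proximal point algorithm in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong convergence theorem of Wang and Wang for the contraction-proximal point algorithm. The theorem concerns a maximal monotone operator with a zero, vanishing nonsummable anchor weights, resolvent weights and parameters bounded away from zero, and summable errors. A single inequality shows that each ball centred at the expected limit is eventually invariant under the error-free steps. Since these steps are contractions, convergence follows. We also include a compact version of the usual proof of the same authors' weak convergence theorem for the relaxed algorithm.

**Keywords:** maximal monotone operator, proximal point algorithm, Halpern iteration, invariant ball

## 1. Introduction

Let $A$ be a maximal monotone operator on a real Hilbert space $H$. We assume throughout that its zero set $S=\{x: 0\in Ax\}$ is nonempty. This set is closed and convex, and $P_S$ stands for the projection onto it. By Minty's theorem, the resolvent $J_c=(I+cA)^{-1}$ is a single-valued map defined on all of $H$ for each $c>0$.

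The classical way to approximate a point of $S$ is the proximal point algorithm (PPA)

$$x_{n+1}=J_{c_n}(x_n+e_n),\tag{1.1}$$

with parameters $c_n>0$ and errors $e_n$ (see [1]). Inserting a relaxation factor gives the relaxed proximal point algorithm (RPPA) of Eckstein and Bertsekas [2]. Güler [3] showed that the PPA may converge only weakly. To obtain convergence in norm, Kamimura and Takahashi [4], Xu [5], and Marino and Xu [6] used an anchor $u\in H$, as in Halpern's iteration [7]. This leads to the contraction-proximal point algorithm (CPPA)

$$x_{n+1}=\lambda_nu+(1-\lambda_n)J_{c_n}x_n+e_n,\tag{1.2}$$

and to its extension by Yao and Noor [8],

$$x_{n+1}=F_nx_n+e_n,\qquad F_nx:=\lambda_nu+r_nx+\delta_nJ_{c_n}x.\tag{1.3}$$

Here and below $x_0\in H$ is arbitrary, $\lambda_n,r_n\ge0$, $\delta_n>0$, and $\lambda_n+r_n+\delta_n=1$.

Our subject is the main theorem of Wang and Wang [9, Theorem 8]. It states that (1.3) converges strongly to $P_S(u)$ if

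$$\lambda_n\to0,\quad \sum_n\lambda_n=\infty,\quad \limsup_n r_n<1,\quad c_n\ge\bar c>0,\quad \sum_n\|e_n\|<\infty,$$

and $|c_{n+1}-c_n|\to0$. Wang and Cui [10] later removed the last assumption.

In this note we prove the theorem, also without that assumption, by studying the maps $F_n$ instead of the iterates. Every ball centred at $P_S(u)$ is mapped into itself by $F_n$ for large $n$ (Lemma 2). From then on, each step multiplies the distance to the ball by at most $1-\lambda_n$, up to the error (Theorem 5). Together with the textbook facts in Lemma 1, this is the entire proof. We compare it with earlier proofs in Section 4. Section 3, which is independent of this argument, treats the weak convergence theorem [9, Theorem 6].

## 2. Some lemmas

We first collect three standard facts. By the definition of the resolvent, $(x-J_cx)/c\in A(J_cx)$ for all $x\in H$.

**Lemma 1.** *Let $c>0$ and $u\in H$.*

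1. *$J_c$ is nonexpansive, and $\|J_cx-z\|^2+\|x-J_cx\|^2\le\|x-z\|^2$ for $x\in H$ and $z\in S$.*
2. *If $v_n\in Az_n$, $\|v_n\|\to0$ and $z_n\rightharpoonup z$, then $z\in S$.*
3. *If $p=P_S(u)$, then $\langle u-p,z-p\rangle\le0$ for $z\in S$.*

*Proof.* (1) By monotonicity, the vectors $J_cx-J_cy$ and $(x-J_cx)-(y-J_cy)$ have nonnegative inner product. Their sum is $x-y$, so their squared norms add up to at most $\|x-y\|^2$. Both claims follow, since $J_cz=z$ for $z\in S$.

(2) For $w\in Ax$, passing to the limit in $\langle w-v_n,x-z_n\rangle\ge0$ gives $\langle w,x-z\rangle\ge0$. By maximality, $0\in Az$.

(3) This is the usual characterization of the projection onto a closed convex set. ∎

The next lemma is the main step.

**Lemma 2** (invariant balls). *Put $t_n=\lambda_n/\delta_n$, and suppose that $t_n\to0$ and $t_n/c_n^2\to0$. Let $B$ be the closed ball with centre $P_S(u)$ and radius $\varepsilon>0$. Then $F_n(B)\subseteq B$ for all large $n$.*

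*Proof.* The weights in $F_n$ sum to one, so we may move the origin to $P_S(u)$. Suppose that for infinitely many $n$ there is a point $y_n$ with $\|y_n\|\le\varepsilon<\|F_ny_n\|$. Consider only these $n$, and put $z_n=J_{c_n}y_n$. The triangle inequality gives $\varepsilon<r_n\varepsilon+\|\delta_nz_n+\lambda_nu\|$, that is,

$$(1+t_n)\varepsilon<\|z_n+t_nu\|.$$

Square this, and use $(1+t_n)^2\ge1+2t_n$ and the bound $\|z_n\|^2\le\varepsilon^2-\|y_n-z_n\|^2$ from Lemma 1(1). We obtain

$$\|y_n-z_n\|^2<t_n\Big[\,2\langle u,z_n\rangle-2\varepsilon^2+t_n\|u\|^2\Big].\tag{2.1}$$

Since $\|z_n\|\le\varepsilon$, we may pass to a subsequence with $z_n\rightharpoonup z$. The bracket in (2.1) is bounded and $t_n/c_n^2\to0$, so the vectors $(y_n-z_n)/c_n\in Az_n$ tend to $0$. Hence $z\in S$ by Lemma 1(2). By (2.1) the bracket is also positive, so in the limit $\langle u,z\rangle\ge\varepsilon^2$. This contradicts Lemma 1(3). ∎

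The last lemma is well known and is needed only in Section 3.

**Lemma 3.** *Let $a_n,b_n,\gamma_n\ge0$ satisfy $\sum_n\gamma_n<\infty$ and $a_{n+1}+b_n\le(1+\gamma_n)a_n$ for large $n$. Then $(a_n)$ converges and $b_n\to0$.*

*Proof.* The nonnegative sequence $a_n\prod_{k\ge n}(1+\gamma_k)$ is eventually nonincreasing, and the product tends to $1$. So $(a_n)$ converges, and $b_n\le(1+\gamma_n)a_n-a_{n+1}\to0$. ∎

## 3. The relaxed proximal point algorithm

Ceng, Wu and Yao [11] studied the RPPA in the form

$$\tilde x_n=J_{c_n}(x_n+e_n),\qquad x_{n+1}=(1-\rho_n)x_n+\rho_n\tilde x_n,\tag{3.1}$$

with $\rho_n\le1$ and the relative error criterion of Han and He [12]. Overrelaxation was admitted in [9, Theorem 6], which we now restate. No new idea is claimed in this section. We shorten the estimate of [9] and write out the concluding argument, which is Opial's [13]. We do not revisit [9, Theorem 7], which reproves a result of [6].

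**Theorem 4.** *Suppose that*

(a) $c_n\ge\bar c>0$;

(b) $0<\delta\le\rho_n\le2-\delta$;

(c) $\|e_n\|\le\eta_n\|\tilde x_n-x_n\|$, *where* $\eta_n\ge0$ *and* $\sum_n\eta_n^2<\infty$.

*Then every sequence $(x_n)$ satisfying (3.1) has a weak limit, and this limit lies in $S$.*

*Proof.* Fix $z\in S$, and put $d_n=x_n-\tilde x_n$, $w_n=\tilde x_n-z$ and $a_n=\|x_n-z\|^2$. Since $v_n:=(d_n+e_n)/c_n\in A\tilde x_n$, monotonicity and (c) give $\langle d_n,w_n\rangle\ge-\eta_n\|d_n\|\|w_n\|$. Completing the square, we get

$$2\langle d_n,w_n\rangle+\theta\|d_n\|^2\ge-\eta_n^2\|w_n\|^2/\theta\qquad(\theta>0).$$

The choice $\theta=1$ gives $a_n=\|w_n+d_n\|^2\ge(1-\eta_n^2)\|w_n\|^2$, so $\|w_n\|^2\le2a_n$ for large $n$. For such $n$, the choice $\theta=\delta/2$ and the identity $x_{n+1}-z=w_n+(1-\rho_n)d_n$ give

$$a_n-a_{n+1}=\rho_n\Big(2\langle d_n,w_n\rangle+(2-\rho_n)\|d_n\|^2\Big)\ge\frac{\delta^2}{2}\|d_n\|^2-\frac{8\eta_n^2}{\delta}a_n.$$

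By Lemma 3, $(a_n)$ converges and $d_n\to0$. Thus $(x_n)$ is bounded, and $v_n\to0$ by (a) and (c). The sequences $(x_n)$ and $(\tilde x_n)$ have the same weak cluster points, and these lie in $S$ by Lemma 1(2).

Let $z$ and $z'$ be two such points. Then $\|x_n-z\|^2-\|x_n-z'\|^2$ converges, and hence so does $\langle x_n,z-z'\rangle$. Its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, so $z=z'$. ∎

## 4. The contraction-proximal point algorithm

The earlier proofs known to us follow one of two routes. Wang and Wang [9] compare consecutive steps by means of reflected resolvents and the resolvent identity. They deduce $\|x_{n+1}-x_n\|\to0$ from Suzuki's lemma [14] and refer to [8] for the remainder of the proof.

Wang and Cui [10], whose work is closest to ours, first reduce to the error-free iteration and prove that it is bounded. They then distinguish whether or not $\|x_n-P_S(u)\|$ is eventually decreasing. Each case has its own weak compactness argument. One ends with Xu's lemma [5], and the other uses Maingé's auxiliary index sequence [15]. A step-by-step account is given in [16, Section 2.3]. Later work on (1.2) in more general spaces also takes this second route, either explicitly [17, Theorem 3.4] or through a subsequence lemma of Saejung–Yotkaew type [18] that contains the case analysis [19, Lemma 2.2].

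With Lemma 2 there is no need to compare consecutive steps, remove the errors, or distinguish cases. Nor do we have to prove beforehand that $(x_n)$ is bounded or asymptotically regular. The following statement is [9, Theorem 8] without the hypothesis $|c_{n+1}-c_n|\to0$.

**Theorem 5.** *Suppose that*

(a) $\lambda_n\to0$ *and* $\sum_n\lambda_n=\infty$;

(b) $\limsup_nr_n<1$;

(c) $c_n\ge\bar c>0$;

(d) $\sum_n\|e_n\|<\infty$.

*Then every sequence $(x_n)$ satisfying (1.3) tends to $P_S(u)$ in norm.*

*Proof.* Let $B$ be the closed ball with centre $P_S(u)$ and radius $\varepsilon>0$, and put $s_n=\operatorname{dist}(x_n,B)$. By (a) and (b), $\liminf_n\delta_n>0$ and $\lambda_n/\delta_n\to0$. In view of (c), Lemma 2 gives $F_n(B)\subseteq B$ for large $n$. For such $n$ and every $y\in B$, nonexpansiveness of $J_{c_n}$ yields

$$s_{n+1}\le\|F_nx_n+e_n-F_ny\|\le(1-\lambda_n)\|x_n-y\|+\|e_n\|.$$

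Taking the infimum over $y$, we get

$$s_{n+1}\le(1-\lambda_n)s_n+\|e_n\|.\tag{4.1}$$

Hence, for large $m$ and all $n\ge m$,

$$s_{n+1}\le s_m\prod_{k=m}^n(1-\lambda_k)+\sum_{k\ge m}\|e_k\|.\tag{4.2}$$

Letting $n\to\infty$ and then $m\to\infty$, we see from (a) and (d) that $s_n\to0$. So $\limsup_n\|x_n-P_S(u)\|\le\varepsilon$, and $\varepsilon$ was arbitrary. ∎

**Remark.** The ingredients of Lemma 2 are old. Testing a weak cluster point against the projection inequality goes back to Browder's work on approximating fixed points [20]. The observation that a step moving away from $P_S(u)$ has a small residual underlies the second case in [10, 15]. What we have not found in earlier work is the use of these ideas to make a fixed ball invariant, with the distance to that ball as the quantity that contracts. This last step uses the nonexpansiveness of $J_{c_n}$, whereas Maingé's technique also covers quasi-nonexpansive maps.

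Taking $r_n=0$ in Theorem 5 gives the result [9, Theorem 9] on (1.2). The proof also yields the following statement. It contains [10, Theorem 1], where $\|e_n\|/\lambda_n\to0$ is allowed in place of (d), and it lets $\delta_n$ and $c_n$ tend to zero slowly.

**Theorem 6.** *Suppose that*

(a) $\sum_n\lambda_n=\infty$;

(b) $\lambda_n/\delta_n\to0$ *and* $\lambda_n/(\delta_nc_n^2)\to0$;

(c) $\|e_n\|\le\alpha_n+\lambda_n\beta_n$, *where* $\alpha_n,\beta_n\ge0$, $\sum_n\alpha_n<\infty$ *and* $\beta_n\to0$.

*Then every sequence $(x_n)$ satisfying (1.3) tends to $P_S(u)$ in norm.*

*Proof.* Define $\varepsilon$, $B$ and $s_n$ as before. Condition (b) is the hypothesis of Lemma 2, so (4.1) holds for large $n$. Once also $\beta_n\le\varepsilon$, it gives

$$s_{n+1}-\varepsilon\le(1-\lambda_n)(s_n-\varepsilon)+\alpha_n.$$

Iterating as in (4.2), we find $\limsup_ns_n\le\varepsilon$. Thus $\limsup_n\|x_n-P_S(u)\|\le2\varepsilon$ for every $\varepsilon>0$. ∎

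**Abbreviations**

PPA, proximal point algorithm; RPPA, relaxed PPA; CPPA, contraction-PPA.
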